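# The Precision Required by Smoothed Pareto Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimization problems with $d\ge 2$ linear criteria on $m$ edges, whose coefficients are independent and nonnegative, with means at most 1 and densities at most $\phi$. For $d=2$, Ackermann, Newman, Röglin, and Vöcking showed that the smallest gap on the Pareto curve is unlikely to be tiny. They deduced that rounding the input to $9\log m+3\log\phi+5\log(1/p)+O(1)$ bits retains all Pareto optimal solutions with probability $1-p$. We determine how far these results can be improved. For every fixed $d$,
$$(2d-1)\log m+d\log\phi+\log(1/p)+O(1)$$
bits suffice. Our main result is that this is optimal, up to an additive $O(\log\log(m\phi))$, for Shortest Path, Spanning Tree, and Perfect Matching, provided that $p\le 0.9$ and $m\le\phi\le 2^{m^\gamma}$ for a constant $\gamma>0$. The lower bound uses comb-shaped densities. It applies not only to rounding but to every algorithm that must output the Pareto set from the leading bits. In the same range of $\phi$, the worst-case probability that a bicriteria Pareto curve has a gap below $\varepsilon$ is $\min\{1,m^3\phi^2\varepsilon\}$, up to a factor polylogarithmic in $m\phi$.

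*Key words:* Multicriteria Optimization, Pareto Curve, Smoothed Analysis, Lower Bounds, Rounding

## 1 Introduction

We study how accurately the input of a multicriteria optimization problem must be known in order to determine its Pareto set. Each edge of a graph carries $d$ numbers, such as a cost and a weight, and we want to minimize the $d$ totals over all $s$-$t$-paths, spanning trees, or perfect matchings. One solution *dominates* another if it is no worse in any criterion and better in some criterion. The undominated solutions form the *Pareto set* $\mathcal P$, and their objective vectors form the *Pareto curve*. As in [1], Pareto sets are *reduced*: they contain one solution per point of the curve.

The question matters because pseudopolynomial algorithms for the Pareto set have running times exponential in the number of bits per coefficient. Let $\mathcal P_b$ be the Pareto set obtained after every coefficient has been rounded down to $b$ bits after the binary point. In the worst case, no value of $b$ guarantees $\mathcal P\subseteq\mathcal P_b$. In smoothed analysis, an adversary only chooses a density bounded by $\phi$ for each coefficient, and then a logarithmic number of bits is enough. The constants in front of the logarithms become exponents in the running time.

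### 1.1 Previous Work

Beier and Vöcking [4] used rounding to relate pseudopolynomial and smoothed complexity for problems with one objective. Ackermann, Newman, Röglin, and Vöcking [1] extended this approach to the whole bicriteria Pareto set. Their key estimate concerns the smallest cost difference $\Delta_{\min}$ between two Pareto optimal solutions. It states that
$$\Pr[\Delta_{\min}<\varepsilon]\le 2(6\varepsilon m^5\phi^2)^{1/3}\qquad\text{for }\varepsilon\le(6m^8\phi^2)^{-1}.$$
From it they derive that $\mathcal P\subseteq\mathcal P_b$ holds with probability at least $1-p$ once $2^b$ is of order $m^9\phi^3/p^5$. They ask whether their smoothed results extend to more criteria.

Later work, surveyed in [11], has concentrated on the size of $\mathcal P$. For $d=2$, its expectation is $O(m^2\phi)$ [2], which improves on [3]. Röglin and Teng [12] proved a polynomial bound for every fixed $d$. Moitra and O'Donnell [9] reduced the dependence on $m$ to $m^{2d-2}$, and Brunsch and Röglin [6] obtained $O((m^2\phi)^{d-1})$ for quasiconcave densities. Lower bounds appear in [3,5].

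A large Pareto set does not by itself force a correspondingly small gap. For example, the bicriteria construction in [5] gains its factor $\phi$ from translated copies of one curve, and a copy repeats the gaps of the original. We are not aware of earlier lower bounds tailored to the smallest gap or to the required precision.

### 1.2 Our Results

In Section 2, we show for every fixed $d$ and every set of feasible solutions that
$$\Pr[\mathcal P\ne\mathcal P_b]=O(m^{2d-1}\phi^d2^{-b}).$$
For $d=2$, the same argument gives $\Pr[\Delta_{\min}<\varepsilon]=O(m^3\phi^2\varepsilon)$.

Our main result, Theorem 5, is that both bounds are tight up to polylogarithmic factors for $m\le\phi\le2^{m^\gamma}$. It holds for each of the three graph problems, on simple graphs, with all coefficients perturbed as in [1]. With fewer bits, the Pareto set is not determined by the bits that have been read, so no other algorithm can do better than rounding. The densities in the construction are uniform on unions of short intervals. If every coefficient must be uniform on a single interval of length $1/\phi$, we still obtain the factor $\phi^d$ (for $\phi\ge m^2$ a power of two), but with $m^{d-1}$ in place of $m^{2d-1}$.

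The lower bound also separates the two approaches compared in [1]. A decision maker with a fixed non-decreasing objective needs only $\log(dm\phi/p)$ bits for $\mathcal P_b$ to contain an optimal solution with probability $1-p$.

## 2 Upper Bounds on the Required Precision

In this section, we bound the expected number of solutions whose Pareto optimality depends on small changes of the input. The argument splits the solutions according to one edge and reveals a coefficient of that edge last. This idea comes from the isolation lemma [10] and from [4].

### 2.1 Probabilistic Input Model

Let $E$ be a set of at most $m$ edges and let $\mathcal S\subseteq2^E$ be the set of solutions. In a *$\phi$-perturbed input*, where $\phi\geq1$, the coefficients $c_s(e)$ for $s\in[d]$ and $e\in E$ are independent and nonnegative. Each has mean at most 1 and a density bounded by $\phi$. For $d=2$ this is the model of [1].

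We write $c_s(x)=\sum_{e\in x}c_s(e)$ and $c(x)=(c_1(x),\dots,c_d(x))$. Almost surely, distinct solutions have distinct values in every random criterion. For $d=2$, we let $\Delta_{\min}$ be the minimum of $|c_1(x)-c_1(y)|$ over distinct $x,y\in\mathcal P$. We say that $x\neq y$ *weakly dominates* $y$ if $c(x)\le c(y)$ componentwise. Logarithms are binary, and $\lfloor a\rfloor_\delta$ denotes $a$ rounded down to a multiple of $\delta$.

### 2.2 Counting Ambiguous Solutions

**Theorem 1** *For every $d\geq 2$, every $\phi$-perturbed input, and every $b\ge0$,*
$$\Pr[\mathcal P\ne\mathcal P_b]\le(9d)^dm^{2d-1}\phi^d2^{-b}.$$
*For $d=2$ and every $\varepsilon>0$, we have $\Pr[\Delta_{\min}<\varepsilon]\le324\,m^3\phi^2\varepsilon$. The latter bound also holds if the second criterion is fixed arbitrarily.*

Throughout this subsection, the last criterion may be either random or fixed. Given a solution $y$ and $\delta>0$, the *favorable shift* subtracts $\delta$ from every random coefficient of an edge in $y$ and adds $\delta$ to every other random coefficient. The *adverse shift* does the opposite. We call $y$

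- *$\delta$-possible* if no solution weakly dominates it after the favorable shift,
- *$\delta$-certain* if no solution weakly dominates it after the adverse shift,
- *$\delta$-ambiguous* if it is $\delta$-possible but not $\delta$-certain.

These notions can be applied to any subfamily $\mathcal S'\subseteq\mathcal S$. Let $Q_\delta$ be the maximum, over all subfamilies, of the expected number of $\delta$-possible solutions. It is finite and non-decreasing in $\delta$.

**Lemma 2** *In every subfamily $\mathcal S'$, the expected number of $\delta$-ambiguous solutions is at most $4dm\phi\delta\,Q_\delta$.*

**PROOF.** Fix $y\in\mathcal S'$. Pass from the favorable to the adverse shift in at most $dm$ steps, each of which moves one coefficient by $2\delta$. No step increases any difference $c_s(x)-c_s(y)$. If $y$ is ambiguous, it becomes weakly dominated in one of these steps.

Suppose that this happens in the step for $c_s(e)$. Then $y$ is $\delta$-possible in the family of those $x\in\mathcal S'$ that agree with $y$ on $e$. Call this event $A_{y,e}$. It does not depend on $c_s(e)$.

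Once all other coefficients are fixed, being weakly dominated is monotone in $c_s(e)$. Hence the step changes the status of $y$ only if $c_s(e)$ lies in a certain interval of length $2\delta$. So the step changes the status of $y$ with probability at most $2\phi\delta\Pr[A_{y,e}]$.

The edge $e$ splits $\mathcal S'$ into two subfamilies, so $\sum_y\Pr[A_{y,e}]\le2Q_\delta$. Summing over the coefficients proves the lemma. □

The next lemma is a version of the size bounds in [2,6,9] for possible solutions. As in those papers, we count grid cells.

**Lemma 3** *For $\delta\le\delta_0:=1/(8dm\phi)$, we have $Q_\delta\le2(9dm^2\phi)^{d-1}$.*

**PROOF.** Divide the space of the first $d-1$ criteria into cells of side $\delta_0$. Suppose that $x\ne y$ lie in the same cell and $c_d(x)\le c_d(y)$. The adverse shift for $y$ lowers $c_s(x)-c_s(y)$ by at least $\delta_0$ for every $s<d$, so $y$ is not $\delta_0$-certain. Thus each cell contains at most one certain solution.

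By independence, the expected number of occupied cells is at most $(1+m/\delta_0)^{d-1}\le(9dm^2\phi)^{d-1}$. Every possible solution is certain or ambiguous, so Lemma 2 gives
$$Q_{\delta_0}\le(9dm^2\phi)^{d-1}+Q_{\delta_0}/2.\qquad\square$$

**PROOF of Theorem 1.** By Lemmas 2 and 3, a $\delta$-ambiguous solution exists with probability at most $(9d)^dm^{2d-1}\phi^d\delta$. For $\delta>\delta_0$ this bound exceeds 1 and holds trivially.

Rounding moves each coefficient by less than $\delta=2^{-b}$. Hence both $\mathcal P$ and $\mathcal P_b$ contain all $\delta$-certain solutions and only $\delta$-possible ones. They coincide if no solution is ambiguous.

Now let $d=2$. If $x,y\in\mathcal P$ and $0<c_1(x)-c_1(y)<\varepsilon$, then $c_2(x)<c_2(y)$, and so $y$ is $\varepsilon$-ambiguous. □

### 2.3 The Decision Maker's Problem

Preserving a single optimum is much cheaper than preserving the whole Pareto set.

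**Theorem 4** *Fix a non-decreasing Borel function $f:\mathbb R_+^d\to\mathbb R$. For every $\phi$-perturbed input, $\mathcal P_b$ contains a minimizer of $f(c(x))$ with probability at least $1-dm\phi2^{-b}$.*

**PROOF.** Say that $y$ *wins* if $(f(c(y)),c(y))$ is lexicographically smaller than the corresponding vector of every other solution. Almost surely there is a winner.

Let $\delta=2^{-b}$. For fixed $y$, replace the coefficients $c_s(e)$ with $e\notin y$ by $\max\{c_s(e)-\delta,0\}$, one at a time. No step helps $y$ to win. If $y$ stops winning in the step for $c_s(e)$, then it originally wins among the solutions that avoid $e$. This event does not depend on $c_s(e)$ and holds for at most one $y$. In addition, $c_s(e)$ must lie in an interval of length $\delta$ determined by the other coefficients.

Hence, with probability at least $1-dm\phi\delta$, the winner $y$ still wins under its final coefficients $c'$. Then no solution weakly dominates it under $c'$. The rounded value of $c_s(x)$ minus that of $c_s(y)$ is at least $c'_s(x)-c'_s(y)$ for all $x$ and $s$. Therefore $y\in\mathcal P_b$. □

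## 3 Lower Bounds on the Required Precision

In this section, we show that Theorem 1 is tight up to polylogarithmic factors when $m\le\phi\le 2^{m^\gamma}$. A *$b$-bit algorithm* may use unlimited time and knows the graph and the densities, but it sees only the coefficients rounded down to $b$ bits.

**Theorem 5** *For every $d\ge2$ there are constants $C,\gamma,m_0>0$ with the following property. Let $m\ge m_0$, $m\le\phi\le2^{m^\gamma}$, and $K=\lceil\log(m\phi)\rceil$, and put*
$$L(\delta)=0.99\cdot\min\{1,\ m^{2d-1}\phi^d\delta/K^C\}.$$
*For each of Shortest Path, Spanning Tree, and Perfect Matching, every integer $b\ge K$, and every $\varepsilon>0$, each of the following holds for some $\phi$-perturbed input on a simple graph with at most $m$ edges.*

*(a) $\Pr[\mathcal P\not\subseteq\mathcal P_b]\ge L(2^{-b})$.*

*(b) Every $b$-bit algorithm fails to output $\mathcal P$ with probability at least $L(2^{-b})$.*

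*(c) If $d=2$, then $\Pr[\Delta_{\min}<\varepsilon]\ge L(\varepsilon)$.*

*If moreover $\phi\ge m^2$ is a power of two, the same statements hold with $m^{d-1}$ in place of $m^{2d-1}$ for inputs in which every coefficient is uniform on an interval of length $1/\phi$.*

Together with Theorem 1, this determines the number of bits.

**Corollary 6** *Let $d,m,\phi$ be as in Theorem 5, let $0<p\le0.9$, and fix one of the three problems. Let $b^*$ be the least integer such that $\Pr[\mathcal P\subseteq\mathcal P_b]\ge1-p$ for all $b\ge b^*$ and all $\phi$-perturbed inputs with at most $m$ edges. Then*
$$b^*=(2d-1)\log m+d\log\phi+\log(1/p)\pm O(\log\log(m\phi)).$$
*The same formula gives the least $b$ for which every such input admits a $b$-bit algorithm with failure probability at most $p$.*

Our instances consist of independent binary choices. As in the analysis of random knapsack problems [7,8], we start from the minimizer of a weighted sum of the criteria and switch a few choices of small reduced cost. We need many pairs of Pareto optimal solutions with *different* difference vectors, because pairs with the same difference vector are tied simultaneously.

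Choices of unusually small reduced cost are an obstacle, since they occur in many solutions and cancel in the differences. Comb-shaped densities exclude such choices for nearly $m^{d-1}$ weighted sums at once. A second moment argument then finds two solutions that the leading bits cannot separate and that no third solution dominates.

### 3.1 The Construction

All implicit constants depend only on $d$. We take $\gamma$ sufficiently small and $m_0$ sufficiently large. Set
$$N=K^4,\qquad T=\lfloor m/(44d^2N)\rfloor,\qquad\delta=2^{-b}.$$
Let $\omega$ be a power of two with
$$\frac1{m\phi}\le\omega\le\min\Big\{\frac1\phi,\frac2{Tm}\Big\},\tag{1}$$
to be chosen at the end, and put $h=K^2\omega$. Then
$$\delta\le2^{-K}\le\omega\le2^{-(K-1)/2}\qquad\text{and}\qquad(hT)^2\le\omega.\tag{2}$$
In particular, $\omega$ and $hT$ are smaller than any fixed negative power of $K$.

**The graph.** There are $d$ *families* of $(10dT+1)N$ gadgets each, and $n$ denotes the total number of gadgets. Every gadget offers two *options*, 0 and 1, which are disjoint edge sets of equal size.

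- For Shortest Path, the gadgets are arranged in series. The options are two parallel paths of length two.
- For Perfect Matching, the gadgets are disjoint 4-cycles. The options are their two perfect matchings.
- For Spanning Tree, the gadgets are triangles joined in a chain at cut vertices. Two edges are the options, and the third is *auxiliary*.

There are at most $4n\le m$ edges. One edge of option 1 in each gadget is *marked*.

**The coefficients.** For $r\in[d]$, let $g_r\in\mathbb Z^d$ have entry $d-1$ in position $r$ and $-1$ elsewhere. Up to scaling, the only linear relation among these vectors is $\sum_rg_r=0$.

For an edge $e$ of a gadget in family $r$, let $\beta_{e,s}=2+g_{r,s}$ if $e$ is marked, $\beta_{e,s}=0$ if $e$ is auxiliary, and $\beta_{e,s}=2$ otherwise. For an edge $e$ of gadget $i$, define
$$c_s(e)=\big\lfloor\ell_i(\beta_{e,s}+h\,t_{e,s})\big\rfloor_\omega+\omega\,u_{e,s}.\tag{3}$$
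The following variables are all independent:

- $\ell_i$ is uniform on $\big[\frac1{4d},\frac{1+K^{-2}}{4d}\big]$.
- $u_{e,s}$ is uniform on $[0,1)$.
- $t_{e,s}$ is uniform on $\{0,\dots,T-1\}$, except that for marked $e$ the variable $t_{e,1}$ is uniform on $\{-5dT,\dots,5dT\}+\frac13$.

The $\ell_i$ are choices of the adversary, which we will fix by averaging. For fixed $\ell$, the coefficients are independent and lie in $[0,1]$. Each is uniform on a union of at least $T$ disjoint intervals of length $\omega$, because $\ell_ih\ge\omega$. Its density is therefore at most $1/(T\omega)$.

An auxiliary edge is better than both other edges of its triangle in every criterion. So every tree that omits an auxiliary edge is dominated by a tree that contains all of them. In all three problems, Pareto optimality can thus be decided among the solutions that choose one option per gadget. We identify these solutions with vectors $x\in\{0,1\}^n$.

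**Classes.** Let $a_i\in\mathbb R^d$ be the change of $c(x)$ when gadget $i$ is switched from option 0 to option 1. If $i$ belongs to family $r$, then
$$\|a_i-\hat a_i\|_\infty\le4\omega,\qquad\text{where }\hat a_i=\ell_i(g_r+h\tau_i).\tag{4}$$
Here $\tau_{i,s}$ is the sum of the $t_{e,s}$ over option 1 minus their sum over option 0, so $\|\tau_i\|_\infty=O(T)$. The *class* of gadget $i$ is the integer $J_i=\sum_s\tau_{i,s}-\frac13$.

By revealing the exceptional $t$-variable last, we see that $J_i$ takes each value in $\{-dT,\dots,dT\}$ with probability exactly $1/(10dT+1)$. We call the classes *balanced* if each of these values is taken by $(1\pm1/K)N$ gadgets of each family. By the Chernoff bound, this fails with probability at most $2m\exp(-K^2/3)=o(1)$.

From now on we condition on an arbitrary balanced assignment of classes. The gadgets remain independent, and gadgets of the same family and class are identically distributed. The variables $\ell$ and $u$ keep their distributions and remain independent of $t$.

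### 3.2 Windows and Levels

Let $k\in[N]$ be the largest integer for which $R=(\mathrm eN/k)^k$ satisfies $R^d\omega^{d-1}\le K^{-20d}$. By (2), the value $k=1$ qualifies. Since $\mathrm e^k\le R\le1/\omega\le2^K$, we have $k\le K$. Increasing $k$ by one multiplies $R$ by at most $\mathrm eN$. Hence
$$K^{-O(1)}\le R^d\omega^{d-1}\le K^{-20d},\qquad R\omega\le\omega^{1/d},\qquad R^2\omega\ge K^{-O(1)},\tag{5}$$
where the last inequality uses $2(d-1)/d\ge1$.

A *window* is a vector $j\in\mathbb Z^d$ with $\sum_rj_r=0$ and $0\le j_r<T$ for $r<d$. It defines the weights $\lambda=\mathbf 1-(h/d)j$, all of which lie in $[\frac12,2]$. We have $\lambda\cdot g_r=-hj_r$. So for gadget $i$ in family $r$, (2) and (4) give
$$\lambda\cdot a_i=\ell_ih\Big(J_i-j_r+\frac13\Big)+O(\omega)=\frac h{12d}\big(3(J_i-j_r)+1\big)\big(1+O(K^{-2})\big).\tag{6}$$
This holds for all outcomes of the remaining random variables. In particular, the classes alone determine the sign of $\lambda\cdot a_i$, and hence the minimizer $x^j$ of $\lambda\cdot c(x)$.

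The *level* of gadget $i$ in this window is $\nu_i=|3(J_i-j_r)+1|$. It equals 1 if $J_i=j_r$, in which case $x_i^j=0$, and it is at least 2 otherwise. The level $\nu(x)$ of a solution is the sum of the levels of the gadgets in which it differs from $x^j$. By (6),
$$V(x):=\lambda\cdot\big(c(x)-c(x^j)\big)=\frac h{12d}\,\nu(x)\big(1+O(K^{-2})\big).\tag{7}$$

We call $v\in\{-1,0,1\}^n$ *short* if $\|\sum_iv_i\hat a_i\|_\infty\le K^4\omega$. This property depends on $\ell$ and $t$, but not on $u$.

**Lemma 7** *Fix a window.*

*(i) If $\nu(x)=dk$ and $z$ weakly dominates $x$, then $\nu(z)\le dk$ and $z-x$ is short.*

*(ii) From any $a$ families, one can form only $O(R^a)$ sets of gadgets with total level at most $ak$.*

**PROOF.** (i) We have $0\le V(z)\le V(x)$. If $\nu(z)\ge dk+1$, then (7) gives
$$V(z)/V(x)\ge\Big(1+\frac1{dK}\Big)\big(1-O(K^{-2})\big)>1,$$
a contradiction. Moreover, $c(x)-c(z)$ is nonnegative, so $\|c(x)-c(z)\|_\infty\le2V(x)=O(K^3\omega)$. The two solutions differ in at most $2dk$ gadgets, and (4) shows that $z-x$ is short.

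(ii) Only classes within distance $dk$ of $j_r$ are relevant, and they lie in the balanced range. So the $a$ families contain at most $aN(1+1/K)$ gadgets of level 1 and $O(kN)$ gadgets of level between 2 and $ak$. With $\xi=k/N\le 1$, the number of sets is at most
$$\xi^{-ak}\prod_{i:\,\nu_i\le ak}(1+\xi^{\nu_i})\le(N/k)^{ak}\exp\big(ak(1+1/K)+O(k^3/N)\big)=O(R^a).\qquad\square$$

### 3.3 Estimating the Probability of a Tie

A *pair* $(x,y)$ of window $j$ is obtained as follows. In each family $r$, choose two disjoint sets $X_r$ and $Y_r$, each consisting of $k$ gadgets of class $j_r$. Starting from $x^j$, switch $\bigcup_rX_r$ to get $x$, and switch $\bigcup_rY_r$ to get $y$. Both solutions have level $dk$. The difference $x-y$ determines the window and the pair.

By balance and Stirling's formula, the number of choices for $(X_r,Y_r)$ is
$$\Theta(N^{2k}/k!^2)=\Theta(R^2/k).\tag{8}$$

Let $\bar c$ be obtained by rounding the coefficients of the first criterion down to multiples of $\delta$, and all others down to multiples of $\omega$. We call a pair

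- *tied* if $\bar c(x)=\bar c(y)$,
- *isolated* if there is no $z\notin\{x,y\}$ of level at most $dk$ for which $z-x$ or $z-y$ is short,
- *good* if it is tied and isolated.

If the pair is tied, then $x-y$ is short. If it is isolated, then by Lemma 7 no third solution dominates $x$ or $y$.

Given $\ell$ and $t$, each $\bar c_1(e)$ is uniform on $\omega/\delta$ values, independently of the others. A tie imposes a nontrivial linear equation on these values at the marked edges. Therefore
$$\Pr[\text{a pair is tied}\mid\ell,t]\le\frac\delta\omega,\qquad\Pr[\text{two pairs are tied}\mid\ell,t]\le\Big(\frac\delta\omega\Big)^2,\tag{9}$$
where the second bound requires the two differences to be linearly independent. The next lemma accounts for the randomness in $\ell$.

**Lemma 8** *Let $v,v'\in\{-1,0,1\}^n$. Let $U_r\subseteq\mathbb R^2$ be the span of the vectors $(v_i,v_i')$ with $i$ in family $r$, and let*
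$$\rho=\sum_r\dim U_r-\dim\bigcap_rU_r.$$
*Then $v$ and $v'$ are both short with probability $O((K^6\omega)^\rho)$.*

**PROOF.** Fix $t$ and consider the linear map $\ell\mapsto(\sum_iv_i\hat a_i,\sum_iv_i'\hat a_i)$.

First omit the terms $h\tau_i$ in (4). The map then factors into two. The first sends $\ell$ onto $\bigoplus_rU_r$, with components $w_r=\sum_{i\text{ in family }r}\ell_i(v_i,v_i')$. The second sends $(w_r)_r$ to $\sum_rg_r\otimes w_r$, which vanishes exactly if $w_1=\dots=w_d$. Hence the composition has rank $\rho$. Its matrix has integer entries bounded by $d$, so it has a $\rho\times\rho$ submatrix with determinant at least 1 in absolute value.

Restoring the terms $h\tau_i$ changes each entry by $O(hT)=o(1)$. Since $\rho\le2d$, the determinant remains at least $\frac12$ in absolute value. Now fix all $\ell_i$ outside the $\rho$ selected columns. Shortness confines the remaining ones to a set of volume $O((K^4\omega)^\rho)$, and each of them has density $4dK^2$. □

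Put $\theta=\delta\omega^{d-2}$.

**Lemma 9** *Every pair is good with probability $\Omega(\theta/K^{d+2})$.*

**PROOF.** The vectors $\bar c(x)-\bar c(x^j)$ and $\bar c(y)-\bar c(x^j)$ are independent and identically distributed. We count their possible values. There are $O(K/\delta)$ possibilities for the first coordinate and $O(K/\omega)$ for each of the coordinates $2,\dots,d-1$. By (7), the inner product with $\lambda$ is $O(K^3\omega)$ in absolute value, which leaves $O(K^3)$ possibilities for the last coordinate. In total there are $O(K^{d+2}/\theta)$ values. By the Cauchy–Schwarz inequality, the pair is tied with probability $\Omega(\theta/K^{d+2})$.

It remains to bound the probability that the pair is tied but not isolated. By symmetry, it suffices to consider $z\notin\{x,y\}$ of level at most $dk$ with $z-x$ short. Call a family *new* if the restriction of $z$ to it differs from those of both $x$ and $y$, and let $a$ be the number of new families. Each other family contributes exactly $k$ to $\nu(z)$. By Lemma 7(ii), there are $O(R^a)$ candidates $z$ for each $a$.

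Apply Lemma 8 to $v=x-y$ and $v'=z-x$. Three distinct 0/1 vectors are affinely independent, so $\dim U_r=2$ for a new family. Otherwise $U_r$ is spanned by $(1,0)$ or by $(1,-1)$, according to whether $z$ agrees with $x$ or with $y$. There are three cases.

- If $a=0$, both lines occur because $z\notin\{x,y\}$, and $\rho=d$.
- If $0<a<d$, then $\rho\ge d-1+a$.
- If $a=d$, then $\rho=2d-2$.

By (9), the pair is therefore tied but not isolated with probability at most
$$O(K^{12d})\cdot\frac\delta\omega\cdot\omega^{d-1}\Big(\omega+\sum_{a=1}^{d-1}(R\omega)^a+R^d\omega^{d-1}\Big).$$
By (2) and (5), this is $O(K^{-8d}\theta)$, which is negligible compared with the probability of a tie. □

We now group the windows. Let $M$ be a fixed power of $K$, to be chosen below, and let $W=\lfloor T/(2M)\rfloor$. For $0\le q<M$, *block* $q$ consists of the $W^{d-1}$ windows with $2qW\le j_r<(2q+1)W$ for all $r<d$.

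Let $I_q$ be the set of gadgets that have level at most $dk$ in some window of block $q$. These gadgets determine which pairs of the block are good. Windows in different blocks differ by at least $W$ in every coordinate, and $W>2dK$ because $\gamma$ is small. Hence the sets $I_q$ are disjoint.

**Lemma 10** *There is an integer $C_1$, independent of $M$, such that each block contains a good pair with probability at least*
$$\alpha:=K^{-C_1}\min\{1,\ W^{d-1}\omega^{-d}\delta\}.$$

**PROOF.** Let $Z$ be the number of good pairs in the block, and let $\mu=W^{d-1}R^{2d}\theta$. By (8) and Lemma 9, $\mathbf E[Z]\ge K^{-O(1)}\mu$. We bound $\mathbf E[Z^2]$ by summing, over all choices of two pairs, the probability that both are tied.

Fix the first pair, with difference $v$. Exactly two pairs have difference $\pm v$. By (9) and Lemma 8 with $v'=0$, for which $\rho=d-1$, they contribute at most $K^{O(1)}\theta$.

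Any other pair has a difference $v'$ that is linearly independent of $v$. Let $a$ be the number of families on which $v'$ equals $v$ up to sign. On these families $\dim U_r=1$, and on the others $\dim U_r=2$. Thus $\rho\ge2d-2-a$, and both pairs are tied with probability at most
$$K^{O(1)}(\delta/\omega)^2\omega^{2d-2-a}=K^{O(1)}\theta^2\omega^{-a}.$$
By (8), there are $O(W^{d-1}R^{2(d-a)})$ such pairs. Their total contribution is at most $K^{O(1)}\theta\mu(R^2\omega)^{-a}$, which is at most $K^{O(1)}\theta\mu$ by (5).

Summing over $a$ and over the first pair gives $\mathbf E[Z^2]\le K^{O(1)}(\mu+\mu^2)$. Consequently,
$$\Pr[Z>0]\ge\frac{\mathbf E[Z]^2}{\mathbf E[Z^2]}\ge K^{-O(1)}\min\{1,\mu\}.$$
Finally, (5) gives $\mu\ge K^{-O(1)}W^{d-1}\omega^{-d}\delta$. □

### 3.4 From Ties to Failures

The remaining step is to show that the low-order bits decide the order of two tied solutions by fair coin flips.

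**PROOF of Theorem 5.** Choose $M=K^{C_1+1}$. In each block that contains a good pair, select the first one in a fixed order.

For each block $q$, we define $d$ commuting reflections. The reflection $\sigma_{q,1}$ mirrors each coefficient $c_1(e)$ of the gadgets in $I_q$ within its cell of the $\delta$-grid. For $s\ge2$, the reflection $\sigma_{q,s}$ mirrors each $c_s(e)$ of these gadgets within its cell of the $\omega$-grid. By (3), these maps preserve the distribution for fixed $\ell$ and $t$. Apart from a null set, they also preserve $\bar c$, and hence all selected pairs.

Let $(x,y)$ be the selected pair of block $q$. It is tied, and $x$ and $y$ have equally many edges. Therefore $\sigma_{q,s}$ negates $c_s(x)-c_s(y)$, as well as the corresponding difference after rounding to $b$ bits. It leaves the other criteria unchanged. So, given that the block has a good pair, all $2^d$ sign patterns of $c(x)-c(y)$ are equally likely. Different blocks are independent.

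*(a)* For $s\ge2$, form the vector consisting of the $b$-bit difference and the true difference $c_s(x)-c_s(y)$, in this order. Consider the event that all these vectors are lexicographically negative and that $c_1(y)<c_1(x)$. By the same reflections, it has conditional probability $2^{-d}$.

In this event, $y\in\mathcal P$ because the pair is isolated. After rounding to $b$ bits, $x$ weakly dominates $y$. If it dominates $y$, then $y\notin\mathcal P_b$. Otherwise the rounded vectors are equal. Then $c_2(x)<c_2(y)$, so both solutions belong to $\mathcal P$, while $\mathcal P_b$ contains at most one of them. Hence $\mathcal P\not\subseteq\mathcal P_b$ with probability at least
$$1-(1-2^{-d}\alpha)^M.\tag{10}$$

*(b)* Call a block *critical* if it has a selected pair with $c_s(x)<c_s(y)$ for all $s\ge2$. The blocks are critical independently, each with probability at least $2^{1-d}\alpha$. In a critical block, $y\in\mathcal P$ holds if and only if $c_1(y)<c_1(x)$.

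Thus $\sigma_{q,1}$ reverses the membership of this $y$ in $\mathcal P$. It preserves the first $b$ bits of all coefficients, the set of critical blocks, and the corresponding memberships in the other critical blocks. If $H$ blocks are critical, a $b$-bit algorithm is therefore correct on at most a fraction $2^{-H}$ of the orbit under the maps $\sigma_{q,1}$. This remains true if the algorithm is told $\ell$ and $t$. Its success probability is at most $\mathbf E[2^{-H}]\le(1-2^{-d}\alpha)^M$, which gives the bound (10) again.

*(c)* Let $d=2$. If a selected pair has $c_1(y)<c_1(x)$ and $c_2(x)<c_2(y)$, then both solutions are Pareto optimal. At most $8k$ edges belong to $x$ but not to $y$, so the tie implies $c_1(x)-c_1(y)<8K\delta$. Hence $\Delta_{\min}<8K\delta$ with probability at least (10).

*Choice of parameters.* By the choice of $M$ and the concavity of $1-\mathrm e^{-x}$, the quantity (10) is at least
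$$\big(1-\mathrm e^{-K/2^d}\big)\min\{1,W^{d-1}\omega^{-d}\delta\}.$$
We have $W\ge m/K^{O(1)}$, and the classes are balanced with probability $1-o(1)$. After removing the conditioning, each of the three probabilities is therefore at least
$$0.99\cdot\min\{1,\ m^{d-1}\omega^{-d}\delta/K^{O(1)}\}.\tag{11}$$

Now let $\omega$ be the power of two in $[1/(T\phi),2/(T\phi))$. It satisfies (1) because $\phi\ge m$. For each statement, some fixed value of $\ell$ attains the bound (11). For (b), we apply this averaging to an algorithm that is optimal for each $\ell$. The resulting input is $\phi$-perturbed, and $\omega^{-d}\ge(m\phi)^d/K^{O(1)}$. This proves (a) and (b).

For (c), take the least $b\ge K$ with $8K2^{-b}\le\varepsilon$. Either $b=K$, in which case the minimum in (11) equals 1, or $\delta>\varepsilon/(16K)$. The additional factor is absorbed by $K^C$.

Finally, if $\phi\ge m^2$ is a power of two, then $\omega=1/\phi$ also satisfies (1). In this case we fix both $\ell$ and $t$ by averaging. Each coefficient is then uniform on one interval of length $1/\phi$, and (11) gives the last claim. □

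## 4 Conclusions

For fixed $d$ and $m\le\phi\le2^{m^\gamma}$, we determined the precision required by the smoothed Pareto sets of three graph problems up to $O(\log\log(m\phi))$ bits. For two criteria, the numbers of size $m^9\phi^3/p^5$ used in [1] can be replaced by numbers of size $O(m^3\phi^2/p)$. In this range of $\phi$, and for $p\le0.9$, at most a polylogarithmic factor remains to be gained. Our lower bounds concern precision, and they do not bound the running time of algorithms that read further bits when needed.

Two cases remain open. Our construction needs $\phi$ to be about as large as $m$, so that the second-order term $(hT)^2$ does not fill the spaces between the teeth of the combs. We do not know whether Theorem 1 is tight for much smaller $\phi$. For noise that is uniform on a single interval, the factor $\phi^d$ is necessary for large $\phi$, but our bounds on the accompanying power of $m$ are $d-1$ and $2d-1$.
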